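# Exactness of Conic Relaxation in Robust Dispatch: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lin, Li, and Leung state that, under a feasibility assumption and a phase angle bound, the conic relaxation of their robust dispatch problem is exact whenever line losses are priced above spinning reserve. We show that this theorem is false as printed, already on two buses. Its companion for the feasibility-check subproblem is also false. We then give a short proof of a corrected theorem with the same price threshold. At an optimum, the conic constraint of every lossy branch is tight in any scenario where each bus can adjust its reactive power, the flow and angle limits are inactive, and one generator can lower its output. In the baseline scenario, that generator must have a non-decreasing cost. The proof covers radial networks and meshed networks with linearized loop constraints. None of the three conditions can simply be deleted.**

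## I. Introduction

Robust dispatch schedules energy and reserve so that every renewable output in a given set can be accommodated. Lin, Li, and Leung [1] treat this problem with alternating-current (AC) power flows by a second-order cone programming (SOCP) relaxation. Their Theorem 1 asserts that the relaxed master problem is exact once the loss coefficient exceeds all reserve prices. Their Theorem 2 gives a similar threshold for the subproblem. Both proofs are deferred to a technical report [2].

We sought a simpler proof of Theorem 1 of [1] at full strength. No such proof exists, because the printed statement is false, and our positive results therefore need additional hypotheses. We have not been able to consult [2], which may use assumptions absent from [1]. We make no comparison with its proofs and no claim about the numerical results of [1].

The conic formulation is due to Jabr [3]. A standard route to exactness is to remove the excess loss from one branch and let its two terminal buses absorb the released power [4], [5]. This requires adjustable injections at both terminals. Lavaei, Tse, and Zhang [6] allow lower bounds on real injections in trees with fixed voltage magnitudes, using an angle bound and positive weights on the buses. Theirs is the closest argument to ours. Related results concern generalized network flows [7] and the link between exactness and nodal prices [8].

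On the negative side, Kocuk, Dey, and Sun [9] give two- and three-bus examples where generation lower bounds destroy exactness. Sampath *et al.* [10] note that insufficient down-reserve violates the exactness condition for their robust unit commitment subproblems. Our examples use such mechanisms under the specific assumptions and penalties of [1].

This paper makes the following contributions:

- We prove that the threshold of [1] makes every lossy branch tight at an optimum of the master problem, given reactive flexibility at every bus, inactive branch limits, and one generator that can back down. The proof is a single linear perturbation and uses neither duality nor induction over a tree.
- We prove the corresponding result for the subproblem on each lossy branch that has reactive flexibility at both ends and is either uncongested or free of shunt capacitance.
- We disprove both printed theorems by examples that can be checked by hand.

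## II. System Model

We restate the relaxed model of [1]. The network is a connected graph $(\mathcal N,\mathcal E)$, and $\Omega_i$ is the set of neighbours of Bus $i$. Branch $(i,k)$ has admittance $y_{ik}=g_{ik}-\mathrm j\beta_{ik}$ with $g_{ik},\beta_{ik}\ge0$, shunt capacitance $c_{ik}\ge0$, and flow limit $\overline S_{ik}$. These data are symmetric in $i$ and $k$. A branch is *lossy* if $g_{ik}>0$.

Let $M_i$ be the squared voltage magnitude of Bus $i$, and $M_{ik}$ that of the terminal of Branch $(i,k)$ at Bus $i$. Voltage limits and router ranges constrain only these variables. Without a controller or router, $M_{ik}=M_i$.

The product of one terminal voltage with the conjugate of the other is represented by $W_{ik}=u_{ik}+\mathrm js_{ik}=W_{ki}^*$. The branch flow and its real part are

$$S_{ik}=(g_{ik}+\mathrm j\beta_{ik})(M_{ik}-W_{ik}),\qquad P_{ik}=g_{ik}(M_{ik}-u_{ik})+\beta_{ik}s_{ik}. \tag{1}$$

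Write $Q_{ik}=\operatorname{Im}S_{ik}$. In both directions of each branch,

$$|W_{ik}|^2\le M_{ik}M_{ki}, \tag{2}$$

$$|S_{ik}-\mathrm jc_{ik}M_{ik}|\le\overline S_{ik}. \tag{3}$$

Each oriented loop $l$ in a given family $\mathcal L$ carries a linearized angle constraint

$$\sum_{(i,k)\in l}s_{ik}/w_{ik}=0, \tag{4}$$

where $w_{ik}=w_{ki}>0$. Since $\beta_{ik}P_{ik}-g_{ik}Q_{ik}=|y_{ik}|^2s_{ik}$, equation (21) of [1] is the case $w_{ik}=|y_{ik}|^{-2}$. Approximating each angle by $s_{ik}$ gives $w_{ik}=1$. Our results hold for any positive weights.

The balance equations at Bus $i$ are

$$P_i:=\sum_{k\in\Omega_i}P_{ik}=p_i+P_{Wi}-P_{Li}, \tag{5}$$

$$\sum_{k\in\Omega_i}(Q_{ik}-c_{ik}M_{ik}+Q_{Cik})=Q_{Gi}+\eta_{Wi}P_{Wi}-Q_{Li}. \tag{6}$$

Here $P_{Li}+\mathrm jQ_{Li}$ is a fixed load, and $(1+\mathrm j\eta_{Wi})P_{Wi}$ is the renewable output. The compensation $Q_{Cik}$ lies in a given interval. The conventional output after re-dispatch is $p_i+\mathrm jQ_{Gi}$, which vanishes outside the set $\mathcal N_G$ of generator buses. As in [1], $Q_{Gi}$ is unrestricted on $\mathcal N_G$. The total line loss is

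$$P_{ll}=\sum_{i\in\mathcal N}P_i=\sum_{(i,k)\in\mathcal E}g_{ik}(M_{ik}+M_{ki}-2u_{ik})\ge0. \tag{7}$$

## III. Robust Optimal Power Flow

### A. Master Problem and Subproblem

The pre-dispatch decision $\mathbf X$ assigns each generator an output $P_{Gi}$ and reserves $R_{Ui},R_{Di}$ with

$$\underline P_i\le P_{Gi}-R_{Di},\quad P_{Gi}+R_{Ui}\le\overline P_i,\quad 0\le R_{Ui}\le\rho_{Ui},\quad 0\le R_{Di}\le\rho_{Di}. \tag{8}$$

The constants $\rho_{Ui},\rho_{Di}$ are the ramping limits over one dispatch interval. The range $[\underline P_i,\overline P_i]$ consists of the admissible outputs reachable from the current output. Re-dispatch must satisfy

$$P_{Gi}-R_{Di}\le p_i\le P_{Gi}+R_{Ui}, \tag{9}$$

with $p_i=P_{Gi}$ when the renewable output equals its forecast. The *robust problem* requires that $\mathbf X$ admit an AC re-dispatch for every output in the uncertainty set $\mathcal P_W$.

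*1) Master Problem:* Take finitely many distinct scenarios $h\in\mathcal H$ from $\mathcal P_W$, with $h=0$ the forecast. Each scenario has its own re-dispatch variables. Subject to (1)–(9), minimize

$$\sum_{i\in\mathcal N_G}\big(C_{Gi}(P_{Gi})+c_{Ui}R_{Ui}+c_{Di}R_{Di}\big)+c_{ll}\sum_{h\in\mathcal H}P_{ll(h)}, \tag{10}$$

where all costs and cost coefficients are non-negative.

*2) Inner Subproblem:* Fix $\mathbf X$ and one renewable output, and add a free mismatch $e_i$ to the right side of (5). Minimize

$$\sum_{i\in\mathcal N}|e_i|+c_eP_{ll}. \tag{11}$$

In [1], $e_i$ is written as a difference of two non-negative variables.

### B. The Printed Statements

A branch is *tight* if equality holds in (2). A feasible point is tight if all branches are tight in all its scenarios. On a tree without controllers or routers, the tight points are exactly the AC operating points. On a meshed network, tightness does not remove the approximation in (4); see [11] for this issue in a related model.

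Exactness requires at least that restricting a problem to tight points leave its optimal value unchanged. Our counterexamples violate even this weakest requirement. Theorems 1 and 2 of [1] use the following assumptions, and we restate them as Claims 1 and 2.

**Assumption 1.** *The robust problem has a feasible solution.*

**Assumption 2.** *In both problems, $|\angle W_{ik}|\le\arctan(\beta_{ik}/g_{ik})$ on every branch.*

**Claim 1.** *Given Assumptions 1 and 2, the master problem is exact if*

$$c_{ll}>\max_{i\in\mathcal N_G}\max\{c_{Ui},c_{Di}\}. \tag{12}$$

**Claim 2.** *Given Assumptions 1 and 2, the inner subproblem is exact for every output in $\mathcal P_W$ if $c_e>1$.*

## IV. Exactness of SOCP Relaxation

### A. Master Problem

Call Bus $i$ *reactively flexible* at a feasible point if it has a generator, or if some $Q_{Cik}$ lies strictly inside its interval. Such a bus can restore (6) after any sufficiently small change of the flows.

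Consider the following conditions on Scenario $h$ of a feasible point.

- **(C1)** Every bus is reactively flexible.
- **(C2)** On every branch, (3) is strict in both directions and the angle bound is strict, that is, $g_{ik}|s_{ik}|<\beta_{ik}u_{ik}$.
- **(C3)** Some Generator $r$ can back down. For $h\ne0$, this means $p_{r(h)}>\max\{\underline P_r,\,P_{Gr}-\rho_{Dr}\}$. For $h=0$, it means that $P_{Gr}>\underline P_r$, $R_{Ur}<\rho_{Ur}$, and $C_{Gr}$ is non-decreasing on $[\underline P_r,\overline P_r]$.

**Theorem 1.** *Assume (12). If Scenario $h$ of an optimal solution of the master problem satisfies (C1)–(C3), then every lossy branch is tight in Scenario $h$.*

In particular, if all branches are lossy, any optimum that satisfies (C1)–(C3) in all scenarios is tight, and hence optimal among tight points.

The idea is to deliver the power wasted on a non-tight branch to Generator $r$. By (7), each unit by which that generator backs down saves exactly one unit of loss. It requires at most one more unit of reserve.

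*Proof:* Work in Scenario $h$, and suppose that a lossy Branch $(m,n)$ is not tight. The variables $M$ stay fixed throughout.

*1) Positive bus weights.* By (C2), $u_{ik}>0$ and

$$a_{ik}:=w_{ik}\left(\beta_{ik}+g_{ik}s_{ik}/u_{ik}\right)>0$$

in both directions of every branch. Define a linear map on $\mathbb R^{\mathcal N}$ by

$$(A\phi)_i:=\sum_{k\in\Omega_i}a_{ik}(\phi_i-\phi_k).$$

If $A\phi\ge0$, then every neighbour of a bus minimizing $\phi$ also minimizes $\phi$. By connectivity, $\phi$ is then constant and $A\phi=0$. Hence the kernel of $A$ consists of the constants, and its range is a hyperplane containing no non-zero non-negative vector. A normal to such a hyperplane has neither a zero entry nor two entries of opposite signs. So the range is $\pi^\perp$ for some $\pi$ with all $\pi_i>0$.

*2) Moving the surplus to Bus $r$.* Put $d_{mn}=d_{nm}=1$ and $d_{ik}=-\tau$ on all other branches, and let $f_i:=\sum_{k\in\Omega_i}g_{ik}d_{ik}$. At $\tau=0$,

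$$\pi\cdot f=g_{mn}(\pi_m+\pi_n)>0.$$

Fix $\tau>0$ small enough that $\pi\cdot f$ stays positive, and rescale $d$ by a positive factor so that $\pi\cdot f=\pi_r$. By Step 1, some $\phi$ solves $A\phi=f-\mathbf 1_r$, where $\mathbf 1_r$ is the $r$th unit vector. Set

$$s'_{ik}:=w_{ik}(\phi_i-\phi_k),\qquad u'_{ik}:=d_{ik}-s_{ik}s'_{ik}/u_{ik}.$$

Replace $W$ by $W+\varepsilon(u'+\mathrm js')$ for a small $\varepsilon>0$. Since $u'$ is symmetric and $s'$ is antisymmetric, $W_{ik}=W_{ki}^*$ is preserved. The network constraints also continue to hold:

- The change in $|W_{ik}|^2$ is $2\varepsilon u_{ik}d_{ik}+O(\varepsilon^2)$. This is negative except on $(m,n)$, where (2) was strict.
- The change in (4) telescopes to zero.
- The flow and angle limits persist by (C2), and (6) can be restored by (C1).

By (1), $P_{ik}$ changes by exactly $\varepsilon\big(a_{ik}(\phi_i-\phi_k)-g_{ik}d_{ik}\big)$. The vector $(P_i)$ therefore changes by $\varepsilon(A\phi-f)=-\varepsilon\mathbf 1_r$. Thus lowering $p_{r(h)}$ by $\varepsilon$ restores (5), and $P_{ll(h)}$ falls by $\varepsilon$.

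*3) Paying for reserve.* If $h\ne0$, replace $R_{Dr}$ by $\max\{R_{Dr},P_{Gr}-p_{r(h)}\}$, using the new output. This raises $R_{Dr}$ by at most $\varepsilon$.

If $h=0$, replace $(P_{Gr},R_{Ur},R_{Dr})$ by

$$\big(P_{Gr}-\varepsilon,\ R_{Ur}+\varepsilon,\ \max\{R_{Dr}-\varepsilon,0\}\big).$$

This does not raise the generation cost.

In both cases, (8) holds for small $\varepsilon$ by (C3). The new interval in (9) contains the new output and the old interval, so all scenarios remain feasible. The objective changes by at most

$$\varepsilon\big(\max\{c_{Ur},c_{Dr}\}-c_{ll}\big)<0,$$

which contradicts optimality. ∎

*Remark:* Conditions (C1)–(C3) can be read off a computed optimum. For non-decreasing generation costs, (C3) is also guaranteed in advance if

$$\sum_{i\in\mathcal N}(P_{Li}-P_{Wi(h)})>\sum_{i\in\mathcal N_G}\max\big\{\underline P_i,\ \overline P_i-\min\{\rho_{Ui},\rho_{Di}\}\big\}.$$

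Indeed, by (5) and (7), some $p_{r(h)}$ then exceeds its term on the right, and (8) gives (C3).

### B. Subproblem

**Theorem 2.** *Let $c_e>1$. At any optimal solution of the inner subproblem, a lossy Branch $(i,k)$ is tight if Buses $i$ and $k$ are reactively flexible and either (3) is strict in both directions of the branch or $c_{ik}=0$.*

*Proof:* Suppose the branch is not tight. Following the local argument of [4], [5], raise $u_{ik}$ by a small $\varepsilon>0$. This preserves (2) and (4) and does not increase $|\angle W_{ik}|$. Reactive flexibility restores (6).

A strict flow limit persists. If instead $c_{ik}=0$, label the ends so that $M_{ik}\ge M_{ki}$. Non-tightness gives $u_{ik}<(M_{ik}+M_{ki})/2$. Hence the larger of the two apparent flows is $|y_{ik}|\,|M_{ik}-W_{ik}|$, and it decreases as $u_{ik}$ rises. So (3) holds in either case.

Lowering $e_i$ and $e_k$ by $g_{ik}\varepsilon$ restores (5), while the loss falls by $2g_{ik}\varepsilon$. The objective changes by at most $2g_{ik}\varepsilon(1-c_e)<0$, a contradiction. ∎

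## V. Counterexamples

### A. General Setup

All three systems are trees without controllers or routers. All reserve prices equal one, so (12) reads $c_{ll}>1$. Unspecified loads and shunts are zero. Voltage magnitudes are fixed at one unless stated otherwise.

In each system, $\beta_{ik}/g_{ik}\ge2$, and (3) forces $|M_{ik}-W_{ik}|\le M_{ik}/2$. Hence

$$|\angle W_{ik}|\le30^\circ<\arctan 2.$$

Assumption 2 thus holds strictly at every feasible point of both problems. It does not matter whether it is read as a hypothesis or as an added constraint.

### B. Scarce Down-Reserve

**Proposition 1.** *For every $c_{ll}>1$, there is a two-bus system satisfying Assumptions 1 and 2 whose master problem is not exact, although (C1) and (C2) hold at all its feasible points. Hence Claim 1 is false.*

*Proof:* Take $y_{12}=10-20\mathrm j$ and $\overline S_{12}=5$, with the following generators.

| Bus | Current output | $\rho_U=\rho_D$ | $[\underline P,\overline P]$ | $C_G(P)$ |
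|---|---|---|---|---|
| 1 | 0.4 | 0.4 | $[0,\,0.8]$ | $P$ |
| 2 | 0.8 | 0.8 | $[0,\,1.6]$ | $10c_{ll}P$ |

Bus 2 has a load of $1.6$ and a renewable output in $[0,1.6]$, with forecast $0.8$ and $\eta_{W2}=0$. Scenarios $0,1,2$ are the forecast and the two extremes, with net loads $D=0.8,\ 0,\ 1.6$. Assumption 1 holds because Generator 2 can follow every net load alone while the branch is idle.

Write $W_{12}=1-t+\mathrm js$. Then

$$p_1=10t+20s,\quad p_2-D=10t-20s,\quad P_{ll}=20t,\quad s^2\le t(2-t). \tag{13}$$

Since $P_{ll}\le p_1+p_2\le2.4$, we have $0\le t\le0.12$. Then $0\le p_1\le0.8$ gives $|s|\le0.06$. Both apparent flows equal $\sqrt{500(t^2+s^2)}\le3$, so (C2) holds. Both buses have generators, so (C1) holds.

At a tight point, $t=s^2/(2-t)<0.002$, so each scenario loses less than $0.04$. Scenario 1 then forces $p_{1(1)}<0.04$, and $R_{D1}\le0.4$ gives $P_{G1}<0.44$. Scenario 0 now requires $P_{G2}>0.36$. Every tight point therefore costs more than $3.6c_{ll}$.

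In contrast, take

$$(P_{G1},R_{U1},R_{D1})=(0.8,\,0,\,0.4),\qquad (P_{G2},R_{U2},R_{D2})=(0.02,\,0.8,\,0.02).$$

By (13), the following re-dispatch is feasible for the relaxation.

| $h$ | $t$ | $s$ | $p_1$ | $p_2$ | $P_{ll}$ |
|---|---|---|---|---|---|
| 0 | 0.001 | 0.0395 | 0.8 | 0.02 | 0.02 |
| 1 | 0.02 | 0.01 | 0.4 | 0 | 0.4 |
| 2 | 0.001 | 0.0395 | 0.8 | 0.82 | 0.02 |

Its cost is $2.02+0.64c_{ll}<2.66c_{ll}$. ∎

Once the cheap generator has exhausted its ramp, further down-reserve requires running the expensive one. Threshold (12) omits this opportunity cost, so the relaxation prefers to dissipate the surplus as fictitious loss.

Fixed voltages are not the cause of the gap. Allow magnitudes in $[0.9,1.1]$ and set $\overline S_{12}=1$. The idle-branch dispatch and the tabulated point remain feasible. A tight point loses $0.02|S_{12}|^2/M_1<0.04$ per scenario, so the same cost bounds apply.

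### C. Fixed Reactive Injection

**Proposition 2.** *For every $\beta\ge2$, there is a three-bus system without shunts that satisfies Assumptions 1 and 2 and has the following properties:*

1. *The master problem is not exact for any $c_{ll}\ge0$, although (C2) and (C3) hold at an optimum.*
2. *At that optimum's pre-dispatch decision, the inner subproblem is not exact for $1<c_e<(1+\beta^2)/2$.*

*Hence Claim 2 is false, and no larger network-independent threshold repairs it.*

*Proof:* Take the path 1–2–3, with admittance $y=1-\mathrm j\beta$ and flow limit $|y|/2$ on both branches. Buses 1 and 3 each have a real load $\beta$ and a generator with cost $P^2$. Each generator has current output $\beta$, ramping limits $\beta$, and range $[0,2\beta]$. Bus 2 has only a renewable source, with output $0.08(1+\mathrm j\beta)$. The uncertainty set is this single output, which is the case $\Gamma_W=0$ of [1].

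The balance at Bus 2 is equivalent to

$$W_{21}+W_{23}=1.92. \tag{14}$$

Every feasible point thus has $P_{ll}=0.16$ and $P_{G1}+P_{G3}=2\beta+0.08$. The cost is minimized by equal outputs $\beta+0.04$ and zero reserves. This is attained at $W_{21}=W_{23}=0.96$, where (C2) and (C3) hold.

The tight solutions of (14) are $W_{21}=W_{23}^*=0.96\pm0.28\mathrm j$. They are feasible, with outputs $\beta+0.04\pm0.28\beta$, so Assumption 1 holds. They cost at least $2(0.28\beta)^2$ more than the relaxed optimum.

Now fix $P_{G1}=P_{G3}=\beta+0.04$ in the subproblem. The balance at Bus 2 becomes

$$2-W_{21}-W_{23}=0.08+\frac{e_2}{1+\mathrm j\beta}.$$

By (7), the objective equals

$$0.16c_e+\sum_i|e_i|+\frac{2c_e}{1+\beta^2}\,e_2.$$

When $2c_e<1+\beta^2$, its minimum is $0.16c_e$, attained only with $e=0$. No tight point has $e=0$, since the tight solutions of (14) require unequal outputs. The tight feasible set is non-empty and compact, so its minimum is strictly larger. ∎

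### D. Binding Flow Limit

**Proposition 3.** *For $c_{ll}>1$ and $1<c_e<2$, there is a two-bus system satisfying Assumptions 1 and 2 whose master problem is not exact, although (C1) and (C3) hold at every optimum. Its inner subproblem is not exact for some pre-dispatch decision.*

*Proof:* Take $y_{12}=10-20\mathrm j$ and $c_{12}=\overline S_{12}=1$. Bus 2 has a load of $0.2$, and there is no renewable output. Each bus has a generator with range $[0,1]$ and ramping limits $1$. The generation costs are $P$ at Bus 1 and $10c_{ll}P$ at Bus 2. Condition (C1) holds. So does (C3) at every optimum, where reserves vanish and some output is positive.

With $W_{12}=1-t+\mathrm js$, the two flow limits read

$$500(t^2+s^2)+20|s|\le40t.$$

Tightness means $t^2+s^2=2t$, which forces $t=s=0$. This point is feasible with outputs $(0,0.2)$, so Assumption 1 holds and the tight optimum is $2c_{ll}$. The relaxed point $t=s=0.01$ has outputs $(0.3,0.1)$ and loss $0.2$. It costs $0.3+1.2c_{ll}<2c_{ll}$.

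In the subproblem with scheduled outputs $(0.3,0.1)$, the same relaxed point has value $0.2c_e<0.4$. The only tight point has value $0.3+0.1=0.4$. ∎

## VI. Conclusions

Feasibility, the angle bound, and the thresholds of [1] do not imply exactness of either relaxed problem. The same thresholds do force tightness of lossy branches under (C1)–(C3) for the master problem, and under the local conditions of Theorem 2 for the subproblem. Propositions 1, 2, and 3 show that (C3), (C1), and (C2), respectively, cannot be deleted from Theorem 1.

These conditions are sufficient, and we do not claim that they are necessary in any given instance. In particular, (C1) excludes load buses without reactive support. Finding a weaker condition that covers such buses is left for future work.
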